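# Value-at-Risk Smoothing with Soft Lacing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

*Lacing values* do for the *value-at-risk* (VaR) what the minimizer does for the minimum. The minimum also has a soft version, log-sum-exp, whose gradient is a randomized minimizer. This paper asks whether VaR has one too, and shows that it does. For every finitely supported environment and every risk level, we construct a *soft VaR* that matches the pointwise error and the entrywise Hessian bound of log-sum-exp up to absolute constants. Its gradient is the law of a *soft lacing value*, which can be sampled with one sort. It follows that perturbing the covariance of a Gaussian process by $\varepsilon$ entrywise moves the law of its VaR over $n$ environments by $O(\sqrt{\varepsilon\log n})$. Once environments that cannot affect VaR are discarded, these bounds have optimal order for every distribution and risk level. The existence of lacing values does not imply them: for other functionals with lacing values, the dependence on $n$ is $n^{1/4}$ up to logarithms.

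## 1 Introduction

Consider a design $x$ whose payoff $f(x,Z)$ depends on a random environment $Z$ with a known distribution. Risk-averse *Bayesian optimization* (BO) models $f$ as a *Gaussian process* (GP) and maximizes the VaR of $f(x,Z)$, i.e., its lower $\alpha$-quantile (Cakmak et al., 2020). The V-UCB algorithm of Nguyen et al. (2021a) does so with no regret by querying a *lacing value* (LV), an environment whose confidence interval contains that of VaR. LVs have since been used for conditional VaR and Thompson sampling (Nguyen et al., 2021b; Margraf et al., 2026). As $\alpha\to0^+$, VaR becomes the minimum over environments, an LV becomes a minimizer, and V-UCB becomes StableOpt (Bogunovic et al., 2018).

Much of what is known about the minimum comes from its soft version, log-sum-exp, which is an essentially optimal smoothing (Samakhoana & Grimmer, 2025). For example, Chatterjee (2005) has used it to show that the expected extreme of $n$ Gaussians moves by $O(\sqrt{\varepsilon\log n})$ when each covariance entry moves by at most $\varepsilon$. We therefore ask:

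> *Does the passage from minimizers to lacing values extend to the softmin, with constants that do not depend on the distribution of $Z$ or on $\alpha$?*

Uniformity is the difficulty. The guarantee of V-UCB assumes nothing about the probability masses, and those in its experiments span more than ten orders of magnitude. An environment of tiny mass can determine VaR, and VaR is neither convex nor concave.

Quantiles have been smoothed through their defining equation (Pang & Leyffer, 2004; Peña-Ordieres et al., 2020), by entropic transport (Cuturi et al., 2019), and by random perturbation (Berthet et al., 2020). To our knowledge, none of these comes with bounds like those of log-sum-exp. Gaussian approximation results for the $k$-th largest coordinate treat equal masses with $k$ fixed or slowly growing (Ding et al., 2024; Song & Feng, 2026). Results for min-max statistics (Peccati & Turchi, 2023) apply only after VaR is written with exponentially many terms. The best bound that we can extract from earlier work comes from softening every gate in the logarithmic-depth monotone circuits of Beimel & Weinreb (2006). It loses a factor $\log n$ in both the error and the curvature.

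Our contributions are as follows.

**Firstly**, we answer the question affirmatively with an explicit construction (Theorem 1). Its curvature bound does not depend on the masses, the risk level, or the number of environments.

**Secondly**, we extend Chatterjee's error bound, up to a constant, from the minimum to every VaR (Theorem 2).

**Thirdly**, we prove matching lower bounds for each distribution and risk level (Theorem 3). We also show that having LVs is not enough for such bounds (Theorem 4).

**Lastly**, we derive a V-UCB with a smooth acquisition function, a regret bound for Thompson sampling with an inexact covariance, and a central limit theorem for VaR (Section 4).

## 2 Problem Statement and Background

Unless stated otherwise, $Z$ takes values in $\mathcal D_z=\{1,\dots,n\}$ with masses $p_z>0$. We write $p(S)\triangleq\sum_{z\in S}p_z$. The VaR of $v\in\mathbb R^n$ at risk level $\alpha\in(0,1)$ is
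$$V(v)\triangleq\inf\{\omega:\ p(\{z:v_z\le\omega\})\ge\alpha\}.$$
Lowering $\alpha$ slightly changes neither the family $\{S:p(S)\ge\alpha\}$ nor $V$. So we assume without loss of generality that **no set has mass exactly $\alpha$**.

For a finite design set $\mathcal D_x$, let $N\triangleq n|\mathcal D_x|$ and $V^*(f)\triangleq\max_xV(f(x,\cdot))$. For vectors and matrices alike, $\|\cdot\|_1$ is the sum of the absolute entries and $\|\cdot\|_\infty$ is the largest absolute entry. The Wasserstein distance $W_1(X,Y)$ is the supremum of $|\mathbb E\psi(X)-\mathbb E\psi(Y)|$ over $1$-Lipschitz $\psi$.

Theorem 1 of Nguyen et al. (2021a) shows that for bounds $l\le u$ there is an LV, i.e., a $z$ with
$$l_z\le V(l)\le V(u)\le u_z. \tag{1}$$
Indeed, $\{z:l_z\le V(l)\}$ has mass at least $\alpha$ and $\{z:u_z\ge V(u)\}$ has mass above $1-\alpha$, so the two sets meet.

The softmin at temperature $\eta>0$ is $-\eta\log\sum_ze^{-v_z/\eta}$. We seek analogues of three of its properties:

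- Its distance from $\min v$ is $\eta\log\sum_ze^{-|v_z-\min v|/\eta}$.
- Its gradient is a probability vector.
- Its Hessian $H$ satisfies $\|H\|_1\le2/\eta$.

Throughout, $\Lambda(t)\triangleq1/(1+e^{-t})$ is the logistic distribution function and $\lambda\triangleq\Lambda(1-\Lambda)$ is its density.

## 3 Smoothing of VaR

### 3.1 A Point inside the Confidence Bound of VaR

A natural first attempt is the root $\omega$ of $\sum_zp_z\Lambda((\omega-v_z)/\eta)=\alpha$. It fails because the tail of a heavy environment can outweigh the whole mass of a light one.

**Example 1.** Let $p_z=2^{z-1}/(2^n-1)$. Some set $S$ satisfies $\alpha<p(S)<\alpha+1/(2^n-1)$. Let $v=0$ on $S$ and $v=R>0$ elsewhere, so that $V(v)=0$. As $R\to\infty$, the root tends to
$$\eta\log\frac{\alpha}{p(S)-\alpha}\ \ge\ \eta\log\big(\alpha(2^n-1)\big).$$
For fixed $\alpha$, the error is linear in $n$.

We therefore remove the tails. Let $c(t)\triangleq\min\{1,\max\{0,t\}\}$. For $y\in\mathbb R^n$, let $M(y)$ be the root $\omega$ of
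$$\textstyle\sum_zp_z\,c(\omega-y_z)=\alpha. \tag{2}$$
Define
$$A(y)\triangleq\{z:y_z<M(y)<y_z+1\},\qquad Q_z(y)\triangleq\frac{p_z\mathbb 1\{z\in A(y)\}}{p(A(y))}.$$

**Lemma 1.** *The root is unique, $A(y)\neq\emptyset$, and $V(y)<M(y)<V(y)+1$. The function $M$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and piecewise affine, with $\nabla M=Q$ almost everywhere.*

The proof is in Appendix A. Regard $[y_z,y_z+1]$ as a confidence interval for environment $z$. An LV covers the whole interval $[V(y),V(y)+1]$, while a member of $A(y)$ only has to cover its point $M(y)$. So $A(y)$ contains every LV. The function $M$ is accurate for all masses, but it still has kinks.

### 3.2 Soft Lacing Value (SLV) and the Soft VaR

**Definition 1 (Soft lacing values).** Let $\xi_1,\dots,\xi_n$ be independent logistic variables and $y=v/\eta+\xi$. A *soft lacing value* of $v$ is a draw from $Q(y)$, i.e., from the distribution of $Z$ conditioned on $A(y)$. The *soft VaR* is
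$$F_\eta(v)\triangleq\eta\,\mathbb E\big[M(v/\eta+\xi)-\tfrac12\big].$$

Let $n_\eta(v)\triangleq\sum_ze^{-|v_z-V(v)|/\eta}\in[1,n]$. It is a soft count of the environments whose value is close to VaR.

**Theorem 1 (A softmin for VaR).** *For all $n,p,\alpha,\eta$, the function $F_\eta$ is infinitely differentiable, and for all $v$:*

*(a) $|F_\eta(v)-V(v)|\le\eta\,(3+\log n_\eta(v))$;*

*(b) $\nabla F_\eta(v)$ is the law of an SLV of $v$;*

*(c) $\|\nabla^2F_\eta(v)\|_1\le384/\eta$.*

The proof is in Appendix B. Part (c) is the main step. The function $M$ has a kink whenever some $z$ enters $A$, and the size of the kink is the share $p_z/p(A\cup\{z\})$ that $z$ acquires. At a fixed level, the density of $z$ entering is comparable to the probability of $z$ being inside, and the shares of those inside sum to one. This step adapts the hazard-rate argument for perturbed leaders (Kalai & Vempala, 2005; Abernethy et al., 2015). However, the level $M$ itself depends on the noise. We handle this by bounding the second moment of the total kink size at each fixed level and showing that $M$ has variance at most $4$.

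**Computational Complexity.** Equation (2) is solved by sorting its $2n$ breakpoints. Hence an SLV, together with unbiased estimates of $F_\eta$ and $\nabla F_\eta$, costs $O(n\log n)$ arithmetic operations.

### 3.3 Comparison of VaR under Two GPs

Let $N_\eta(f)\triangleq\sum_{x,z}e^{-|f(x,z)-V^*(f)|/\eta}\le N$.

**Theorem 2 (Gaussian comparison).** *Let $f,g$ be GPs on $\mathcal D_x\times\mathcal D_z$ with equal means and covariance matrices satisfying $\|\Sigma_f-\Sigma_g\|_\infty\le\varepsilon$. For every $\eta>0$,*
$$W_1\big(V^*(f),V^*(g)\big)\le\frac{200\,\varepsilon}{\eta}+\eta\big(8+\mathbb E\log N_\eta(f)+\mathbb E\log N_\eta(g)\big).$$
*In particular, $W_1(V^*(f),V^*(g))\le40\sqrt{\varepsilon(4+\log N)}$.*

The covariances may be singular. The first bound does not involve $N$ directly: it counts only inputs whose value is near the optimal VaR. Since the masses are arbitrary, we can also discretize a continuous $Z$ without any density assumption.

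**Corollary 2.1.** *Let $\mathcal D_x\times\mathcal D_z\subset[0,1]^d$ be compact and let $Z$ have any distribution on $\mathcal D_z$. Let $f,g$ be GPs with equal means and kernels that differ by at most $\varepsilon>0$ everywhere. Suppose their sample paths have expected Lipschitz constants at most $L$ for $\|\cdot\|_\infty$. Then*
$$W_1\big(V^*(f),V^*(g)\big)\le41\sqrt{\varepsilon\big(4+d\log(1+L/\sqrt\varepsilon)\big)}.$$

Both results are proved in Appendix C.

### 3.4 On the Optimality of the Bounds

Call $z$ *essential* if $p(S)<\alpha<p(S\cup\{z\})$ for some $S$, and let $n_*$ be the number of essential environments. The function $V$ is a VaR of the essential coordinates alone. So Theorem 1 gives a smoothing whose error times curvature is $O(1+\log n_*)$, and Theorem 2 holds for a single design with $n_*$ in place of $N$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for every $p$ and $\alpha$ with $n_*\ge2$:*

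*(a) For every $\varepsilon>0$, there are Gaussian vectors $f,g$ with equal means, $\|\Sigma_f-\Sigma_g\|_\infty\le\varepsilon$, and $|\mathbb EV(f)-\mathbb EV(g)|\ge c_0\sqrt{\varepsilon\log n_*}$.*

*(b) Every $C^2$ function $F$ with $|F-V|\le b$ and $\|\nabla^2F\|_1\le L$ everywhere satisfies $bL\ge\frac14c_0^2\log n_*$.*

The proof is in Appendix D. Thus, up to absolute constants, every VaR is exactly as hard to smooth as the minimum of its essential environments.

### 3.5 Lacing Values Alone Are Not Enough

Say that $\rho:\mathbb R^n\to\mathbb R$ *has LVs* if, for all $l\le u$, some $z$ satisfies (1) with $\rho$ in place of $V$. The regret analysis of V-UCB needs only this property. Our results need more.

**Theorem 4.** *Consider Gaussian vectors $f,g\in\mathbb R^n$ with equal means and $\|\Sigma_f-\Sigma_g\|_\infty\le\varepsilon$.*

*(a) If $\rho$ has LVs, then $W_1(\rho(f),\rho(g))\le2n^{1/4}\sqrt{2\varepsilon\log(2n)}$.*

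*(b) There is an absolute constant $c_1>0$ such that, for all large $n$, some $\rho$ with LVs admits for every $\varepsilon>0$ such a pair with*
$$|\mathbb E\rho(f)-\mathbb E\rho(g)|\ge c_1\sqrt\varepsilon\,(n/\log n)^{1/4}.$$

The proof is in Appendix E. By the argument for Theorem 3(b), every smoothing of this $\rho$ has $bL\ge\frac14c_1^2\sqrt{n/\log n}$.

## 4 Applications

We use the BO protocol of Nguyen et al. (2021a) with a kernel bounded by $1$ and Gaussian noise of variance $\sigma^2$. The posterior mean and standard deviation are $\mu_{t-1}$ and $\sigma_{t-1}$. The confidence bounds are $u_{t-1},l_{t-1}\triangleq\mu_{t-1}\pm\beta_t^{1/2}\sigma_{t-1}$ for a nondecreasing sequence $\beta_t$. The regret is $R_T\triangleq\sum_{t\le T}[V^*(f)-V(f(x_t,\cdot))]$. By Lemma 5.4 of Srinivas et al. (2010) and Cauchy–Schwarz, every query sequence satisfies
$$\textstyle2\sum_{t\le T}\sigma_{t-1}(x_t,z_t)\le\sqrt{C_1T\gamma_T}, \tag{3}$$
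where $C_1\triangleq8/\log(1+\sigma^{-2})$ and $\gamma_T$ is the maximum information gain. The proofs for this section are in Appendices F and G.

### 4.1 V-UCB with a Smooth Acquisition Function

Here $\mathcal D_x$ may be any compact set, with a continuous kernel.

> **Algorithm 1 (Soft V-UCB).** For $t=1,2,\dots$, set $\eta_t=t^{-1/2}/(3+\log n)$ and:
> 1. Choose $x_t$ to maximize $F_{\eta_t}(u_{t-1}(x,\cdot))$.
> 2. Draw $\tau$ uniformly from $[0,1]$.
> 3. Draw $z_t$ as an SLV of $(1-\tau)l_{t-1}(x_t,\cdot)+\tau u_{t-1}(x_t,\cdot)$ at temperature $\eta_t$.
> 4. Query $(x_t,z_t)$ and update the posterior.

**Corollary 1.1.** *Let $\mathcal E$ be the event that $l_{t-1}\le f\le u_{t-1}$ for all $t$. Algorithm 1 satisfies*
$$\mathbb E[R_T\mathbb 1_{\mathcal E}]\le\sqrt{C_1T\beta_T\gamma_T}+4\sqrt T.$$
*If each $u_{t-1}(\cdot,z)$ has gradient of Euclidean norm at most $L_1$ and Hessian of operator norm at most $L_2$, then the acquisition function has Hessian of operator norm at most $L_2+384L_1^2/\eta_t$.*

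The curvature bound does not involve the dimension of $x$. As in V-UCB, the acquisition function need not be concave.

### 4.2 Thompson Sampling with an Inexact Covariance

Posterior samples are often drawn from an approximate GP. The next result shows that entrywise accuracy suffices.

**Corollary 2.2.** *Let $\mathcal D_x$ be finite, let $f$ be drawn from the GP prior, and set $\beta_t=\beta\triangleq2\log(NT)$. In round $t$, draw a fresh Gaussian function $g_t$ with mean $\mu_{t-1}$ and covariance entrywise within $\varepsilon_t\le1$ of the posterior covariance. Choose $x_t$ to maximize $V(g_t(x,\cdot))$, and let $z_t$ be any LV of the confidence bounds at $x_t$. Then*
$$\mathbb ER_T\le\sqrt{C_1T\beta\gamma_T}+1+42\sum_{t\le T}\sqrt{\varepsilon_t\big(4+\log(NT)\big)}.$$

So $\varepsilon_t=1/t$ preserves the regret rate. An argument through Theorem 4(a) would require $\varepsilon_t$ of order $1/(t\sqrt N)$.

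### 4.3 Non-Gaussian Samples

**Theorem 5 (Central limit theorem).** *Let $g_1,\dots,g_m$ be independent centered random functions on a finite $\mathcal D_x\times\mathcal D_z$ with $\frac1m\sum_i\mathbb E\|g_i\|_\infty^4\le B^4$. Let $g=\mu+m^{-1/2}\sum_ig_i$ for a fixed $\mu$, and let $f$ be the GP with the mean and covariance of $g$. Then*
$$W_1\big(V^*(f),V^*(g)\big)\le160\,B\,\big((4+\log N)^3/m\big)^{1/4}.$$

For example, for a stationary kernel of unit variance, $O(\delta^{-4}\log^3N)$ random Fourier features (Rahimi & Recht, 2007) reproduce the law of the optimal VaR within $\delta$. With one design and equal masses, the theorem covers every order statistic, including the median. Its metric is Wasserstein, so it does not subsume the Kolmogorov-distance results for fixed $k$. We do not claim that its exponent in $m$ is optimal.

## 5 Conclusion

The correspondence between minimizers and lacing values extends to their soft versions. Every VaR has a smoothing with the error and curvature bounds of log-sum-exp up to absolute constants, and so inherits the stability of Gaussian extremes under changes of the kernel. The orders are optimal for each distribution and risk level. We have not optimized the constants or evaluated the algorithms empirically.

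## A Proof of Lemma 1

The left side of (2) is continuous and nondecreasing in $\omega$, with range $[0,1]$, so a root exists. At any root, some $z$ satisfies $0<\omega-y_z<1$, since otherwise $\alpha$ would be the mass of a set. The left side is therefore strictly increasing near the root. This gives uniqueness and $A(y)\ne\emptyset$.

At $\omega=V(y)$, the left side is at most $p(\{z:y_z<V(y)\})<\alpha$. At $\omega=V(y)+1$, it is at least $p(\{z:y_z\le V(y)\})>\alpha$. Hence $V(y)<M(y)<V(y)+1$. By (2), $M$ is nondecreasing in each coordinate and $M(y+t\mathbf 1)=M(y)+t$, so it is $1$-Lipschitz.

With $S=\{z:y_z+1\le M(y)\}$ and $A=A(y)$, equation (2) reads
$$M(y)=\ell_{S,A}(y)\triangleq\frac{\alpha-p(S)+\sum_{w\in A}p_wy_w}{p(A)}.$$
Say that $z$ is *at edge* $j\in\{0,1\}$ if $M(y)=y_z+j$. In that case $z\notin A$, and $y$ lies on the hyperplane
$$y_z+j=\ell_{S,A}(y). \tag{4}$$
There are finitely many such hyperplanes. Where no environment is at an edge, $S$ and $A$ are locally constant, so $\nabla M=Q$. ∎

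## B Proof of Theorem 1

Since $F_\eta(v)=\eta F_1(v/\eta)$ and $V$ is positively homogeneous, we take $\eta=1$. Fix $v$, let $y=v+\xi$, and write $M,A,Q$ for $M(y),A(y),Q(y)$.

### B.1 Parts (a) and (b)

The function $F_1+\frac12$ is the convolution of the Lipschitz function $M$ with the product logistic density. Every derivative of $\lambda$ is bounded by a multiple of $\lambda$, so $F_1$ is smooth. Lemma 1 gives $\nabla F_1(v)=\mathbb EQ$, which is (b).

Let $D\triangleq\max_z(|\xi_z|-|v_z-V(v)|)\ge0$.

- The set $\{z:v_z\le V(v)\}$ has mass at least $\alpha$, and $y_z\le V(v)+D$ on it.
- The set $\{z:v_z\ge V(v)\}$ has mass above $1-\alpha$, and $y_z\ge V(v)-D$ on it.

Hence $|V(y)-V(v)|\le D$. A union bound gives $\mathbb P(D>t)\le2n_1(v)e^{-t}$, so $\mathbb ED\le1+\log(2n_1(v))$. Together with $|M-\frac12-V(y)|\le\frac12$, this proves (a).

### B.2 A Formula for the Hessian

Let $\mathbf e_z$ be the $z$-th coordinate vector, and define
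$$h_z^0\triangleq\mathbb 1\{y_z\ge M\}\,\Lambda(M-v_z),\qquad h_z^1\triangleq\mathbb 1\{y_z\le M-1\}\,\big(1-\Lambda(M-1-v_z)\big).$$

**Lemma 2.**
$$\nabla^2F_1(v)=\mathbb E\sum_{z\notin A}(h_z^1-h_z^0)\,\frac{p_z}{p(A\cup\{z\})}\,(\mathbf e_z-Q)(\mathbf e_z-Q)^\top.$$

*Proof.* The hyperplanes (4) cut $\mathbb R^n$ into polyhedra, and $\nabla M$ is constant on each. By the divergence theorem, the distributional Hessian of $M$ has a bounded density with respect to surface measure on these hyperplanes.

If two environments are at an edge at the same point, neither is in $A$, so their equations (4) are linearly independent. Such points lie in finitely many affine subspaces of codimension two and contribute nothing.

Now take a point at which only $z$ is at an edge, say edge $j$. Freeze $S,A,Q$ at their values there, and put
$$s=\frac{p_z}{p(A\cup\{z\})},\qquad r(y)=y_z+j-\ell_{S,A}(y).$$
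Near this point, (2) becomes $p(A)(M-\ell_{S,A})+p_z\big(c(M-y_z)-j\big)=0$. Its solution is
$$M=\ell_{S,A}+s\min\{r,0\}\ \text{ if }j=0,\qquad M=\ell_{S,A}+s\max\{r,0\}\ \text{ if }j=1.$$
We have $\nabla r=\mathbf e_z-Q$ and $\partial r/\partial y_z=1$. So the Hessian is locally $(2j-1)\,s\,(\mathbf e_z-Q)(\mathbf e_z-Q)^\top$ times Lebesgue measure in the other coordinates $y_{-z}$, carried on the graph $\{r=0\}$.

Let $M^{z,j}(y_{-z})$ be the root of $jp_z+\sum_{w\ne z}p_wc(\omega-y_w)=\alpha$. If no root exists, then $z$ is never at edge $j$ and $h^j_z=0$, so we omit the pair $(z,j)$. Otherwise the root is unique as in Lemma 1, and $z$ is at edge $j$ exactly on the graph $y_z=M^{z,j}-j$. Let $s^{z,j}$ and $Q^{z,j}$ be the values of $s$ and $Q$ on this graph. They are functions of $y_{-z}$. Integrating the Hessian against the density of $y$ gives
$$\nabla^2F_1(v)=\sum_{z,j}(2j-1)\,\mathbb E\Big[\lambda(M^{z,j}-j-v_z)\,s^{z,j}\,(\mathbf e_z-Q^{z,j})(\mathbf e_z-Q^{z,j})^\top\Big].$$

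By (2), the events $\{y_z\ge M\}$ and $\{y_z\ge M^{z,0}\}$ coincide. Given $y_{-z}$, this event has probability $1-\Lambda(M^{z,0}-v_z)$. Likewise, $\{y_z\le M-1\}=\{y_z\le M^{z,1}-1\}$ has conditional probability $\Lambda(M^{z,1}-1-v_z)$. On the respective event, $(M,s,Q)=(M^{z,j},s^{z,j},Q^{z,j})$. Substituting $\lambda=\Lambda(1-\Lambda)$ proves the formula. ∎

For $z\notin A$ we have $\|\mathbf e_z-Q\|_1=2$. Therefore
$$\|\nabla^2F_1(v)\|_1\le4\,\mathbb EK,\qquad K\triangleq\sum_{z\notin A}(h_z^0+h_z^1)\frac{p_z}{p(A\cup\{z\})}. \tag{5}$$

### B.3 The Kinks at a Fixed Level

**Lemma 3.** *For each $a\in\mathbb R$, there is a random variable $K_a\ge0$ with $\mathbb EK_a^2\le256$ such that $K\le K_a$ whenever $a\le M<a+\frac12$.*

*Proof.* Put $t_z=a-v_z$ and $U=\{z:a-\frac12<y_z<a\}$. Define
$$\bar h_z=\mathbb 1\{y_z\ge a\}\Lambda(t_z+\tfrac12)+\mathbb 1\{y_z\le a-\tfrac12\}\big(1-\Lambda(t_z-1)\big),\qquad K_a=\sum_z\bar h_z\frac{p_z}{p(U\cup\{z\})}.$$
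If $a\le M<a+\frac12$, then $U\subseteq A$ and $h^0_z+h^1_z\le\bar h_z$, so $K\le K_a$. Note that $\bar h_z\in[0,1]$ depends only on $y_z$.

Direct calculation gives
$$\mathbb P(z\in U)=(1-e^{-1/2})\,\Lambda(t_z)\big(1-\Lambda(t_z-\tfrac12)\big),$$
$$\mathbb E\bar h_z=\big(1-\Lambda(t_z)\big)\Lambda(t_z+\tfrac12)+\Lambda(t_z-\tfrac12)\big(1-\Lambda(t_z-1)\big).$$
Both $\log\Lambda$ and $\log(1-\Lambda)$ are monotone and $1$-Lipschitz. So each of the last two terms is at most $e^{1/2}\Lambda(t_z)(1-\Lambda(t_z-\frac12))$. Since $2e^{1/2}/(1-e^{-1/2})<9$,
$$\mathbb E\bar h_z\le9\,\mathbb P(z\in U). \tag{6}$$

We now expand $K_a^2$. Each summand of $K_a$ lies in $[0,1]$, and $U\cup\{z\}$ is independent of $y_z$. By (6), the diagonal terms contribute at most
$$\mathbb EK_a\le9\,\mathbb E\sum_{z\in U}\frac{p_z}{p(U)}\le9.$$

For $z\ne w$, let $D_{zw}=p(U\setminus\{z,w\})$. The $(z,w)$ term is at most
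$$\bar h_z\,\bar h_w\,\frac{p_zp_w}{(p_z+D_{zw})(p_w+D_{zw})}.$$
The variables $y_z$, $y_w$ and $D_{zw}$ are independent. Applying (6) twice, the off-diagonal terms contribute at most
$$81\,\mathbb E\sum_{z,w\in U,\ z\ne w}\frac{p_z}{p(U\setminus\{w\})}\cdot\frac{p_w}{p(U\setminus\{z\})}.$$

The last sum is at most $3$. To see this, suppose $|U|\ge2$, let $o$ be a heaviest element of $U$, and let $R=p(U\setminus\{o\})$. Every denominator is at least $R$, so the pairs that avoid $o$ sum to at most $1$. The pairs $(o,w)$ sum to at most $\sum_{w\in U\setminus\{o\}}p_w/R=1$, and so do the pairs $(w,o)$.

Hence $\mathbb EK_a^2\le9+243\le256$. ∎

### B.4 Concentration of the Level, and Part (c)

**Lemma 4.** $\operatorname{Var}M\le4$.

*Proof.* We recall the Poincaré inequality for a logistic variable $\zeta$. For $s\le t$,
$$\operatorname{Cov}(\mathbb 1\{\zeta>s\},\mathbb 1\{\zeta>t\})=\Lambda(s)(1-\Lambda(t))=e^{-|t-s|/2}\sqrt{\lambda(s)\lambda(t)}.$$
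Since $\int e^{-|t|/2}dt=4$, Young's convolution inequality gives, for Lipschitz $\phi$,
$$\operatorname{Var}\phi(\zeta)=\iint\phi'(s)\phi'(t)\sqrt{\lambda(s)\lambda(t)}\,e^{-|t-s|/2}\,ds\,dt\le4\,\mathbb E\phi'(\zeta)^2.$$
The Efron–Stein inequality now yields $\operatorname{Var}M\le4\,\mathbb E\sum_zQ_z^2\le4$. ∎

Let $I=\lfloor2(M-\mathbb EM)+\frac12\rfloor$ and $b=9/2$. By Lemma 4, $\mathbb EI^2\le b^2$. By Cauchy–Schwarz,
$$\Big(\sum_{i\in\mathbb Z}\sqrt{\mathbb P(I=i)}\Big)^2\le\mathbb E[b^2+I^2]\sum_{i\in\mathbb Z}\frac1{b^2+i^2}\le2b^2\Big(\frac1{b^2}+\frac\pi b\Big)<36.$$
Each event $\{I=i\}$ has the form $\{a_i\le M<a_i+\frac12\}$ with deterministic $a_i$. So Lemma 3 gives
$$\mathbb EK\le\sum_i\mathbb E\big[K_{a_i}\mathbb 1\{I=i\}\big]\le16\sum_i\sqrt{\mathbb P(I=i)}\le96.$$
Part (c) follows from (5). ∎

## C Proof of Theorem 2 and Corollary 2.1

**Lemma 5.** *For every $1$-Lipschitz $\psi$ and $\eta>0$, there is a smooth $\Theta:\mathbb R^N\to\mathbb R$ such that, everywhere,*
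$$|\Theta(f)-\psi(V^*(f))|\le\eta(4+\log N_\eta(f)),\qquad\|\nabla\Theta\|_1\le1,\qquad\|\nabla^2\Theta\|_1\le400/\eta.$$

*Proof.* Let $\Psi(f)=\eta\log\sum_x\exp(F_\eta(f(x,\cdot))/\eta)$ and $V_x=V(f(x,\cdot))$. By Theorem 1(a) and the triangle inequality,
$$e^{(\Psi-V^*)/\eta}\le e^3\sum_{x,z}e^{-(V^*-V_x+|f(x,z)-V_x|)/\eta}\le e^3N_\eta(f).$$
Keeping only a maximizing $x$ gives $\Psi\ge V^*-\eta(3+\log N_\eta(f))$. By the chain rule, $\nabla\Psi$ is a probability vector and $\|\nabla^2\Psi\|_1\le(384+2)/\eta$.

Let $\psi_\eta$ be the convolution of $\psi$ with $\mathcal N(0,\eta^2)$. Then $|\psi_\eta-\psi|\le\eta$, $|\psi_\eta'|\le1$ and $|\psi_\eta''|\le1/\eta$. Take $\Theta=\psi_\eta\circ\Psi$. ∎

Take $f,g$ independent with common mean $\mu$, and put $f_\tau=\mu+\sqrt\tau(f-\mu)+\sqrt{1-\tau}(g-\mu)$. Gaussian integration by parts, as in Chatterjee (2005), gives for any $C^2$ function $\Theta$ with bounded Hessian
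$$|\mathbb E\Theta(f)-\mathbb E\Theta(g)|=\Big|\frac12\int_0^1\mathbb E\langle\nabla^2\Theta(f_\tau),\Sigma_f-\Sigma_g\rangle\,d\tau\Big|\le\frac\varepsilon2\sup\|\nabla^2\Theta\|_1. \tag{7}$$
Combining (7) with Lemma 5 proves the first bound of Theorem 2. The second follows from $N_\eta\le N$ by optimizing over $\eta$.

For Corollary 2.1, divide each axis into $m=1+\lfloor L/\sqrt\varepsilon\rfloor$ equal intervals. Choose a representative in each nonempty cell of $\mathcal D_x$. Choose one in each cell of $\mathcal D_z$ of positive mass, and give it that mass. Rounding inputs to their representatives changes each of $V^*(f)$ and $V^*(g)$ by at most $L/m\le\sqrt\varepsilon$ in expected absolute value. Now apply Theorem 2 with $N\le m^d$. ∎

## D Proof of Theorem 3

Let $E$ be the set of essential environments. Removing the others from a set one at a time shows that $p(S)>\alpha$ if and only if $p(S\cap E)>\alpha$. So $V$ is the VaR on $E$ with masses $p_z/p(E)$ and level $\alpha/p(E)\in(0,1)$. Every element of $E$ remains essential, so we may assume $n=n_*$.

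Let $z$ have the least mass, and choose $S$ with $p(S)<\alpha<p(S\cup\{z\})$. There are two ways to turn $V$ into an extreme.

- Let $W=S\cup\{z\}$. Removing any element of $W$ brings its mass below $\alpha$. So $V(v)=\max_{w\in W}v_w$ whenever the coordinates outside $W$ exceed those in $W$.
- Let $W=\mathcal D_z\setminus S$. Adding any element of $W$ to $S$ brings its mass above $\alpha$. So $V(v)=\min_{w\in W}v_w$ whenever the coordinates outside $W$ are below those in $W$.

The two sizes sum to $n+1$, so one choice has $|W|\ge\max\{2,\sqrt n\}$. For that choice, let $g$ be deterministic, equal to $0$ on $W$ and to $+R$ or $-R$ elsewhere, respectively. Let $f$ be $g$ plus independent $\mathcal N(0,\varepsilon)$ variables on $W$.

Then $V(g)=0$ and $|V(f)|\le\|f-g\|_\infty$. By dominated convergence as $R\to\infty$, $|\mathbb EV(f)|$ tends to $\sqrt\varepsilon$ times the expected maximum of $|W|$ independent standard normals. That expectation is at least an absolute constant times $\sqrt{\log|W|}$, which proves (a).

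For (b), apply (7) to $F$ and this pair. It gives $c_0\sqrt{\varepsilon\log n}\le2b+\varepsilon L/2$ for all $\varepsilon>0$. This forces $b,L>0$, and $\varepsilon=4b/L$ gives the claim. ∎

## E Proof of Theorem 4

**(a)** A functional with LVs is monotone. Applying (1) to the coordinatewise minimum and maximum of two vectors shows that it is $1$-Lipschitz for $\|\cdot\|_\infty$.

Split $\Delta=\Sigma_f-\Sigma_g$ into its positive and negative spectral parts, $\Delta=\Delta_+-\Delta_-$. Then
$$(\Delta_\pm)_{zz}\le\sqrt{(\Delta^2)_{zz}}\le\varepsilon\sqrt n.$$
Adding independent $\mathcal N(0,\Delta_-)$ noise to $f$ and $\mathcal N(0,\Delta_+)$ noise to $g$ makes their laws equal. Each noise vector has expected sup norm at most $\sqrt{2\varepsilon\sqrt n\log(2n)}$, which proves (a).

**(b)** By ignoring at most three coordinates, we take $n=2m$ with $m$ odd. Index the coordinates by $(i,\pm)$ for $i\le m$. Let $\theta=\mathbb P(0<\mathcal N(0,1)<\frac1{10})$. Fix $\delta\in(0,1)$ with $\delta\log(e/\delta)<\theta^2$, and let $k=\lceil\delta m\rceil$.

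By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_m\in\{\pm k^{-1/2}\}^k$ with
$$|\langle a_i,a_{i'}\rangle|\le\varepsilon_0\triangleq2\sqrt{(\log m)/k}\qquad(i\ne i').$$
Let $\mathcal S\subset\{+,-\}^m$ be the set of sign patterns of $(\langle a_i,w\rangle)_i$ as $w$ ranges over the points of $\mathbb R^k$ at which no entry vanishes. Since $m$ hyperplanes cut $\mathbb R^k$ into at most $(em/k)^k$ regions, $|\mathcal S|\le e^{\theta^2m}$ for large $m$. Define
$$\rho(v)\triangleq\max_{s\in\mathcal S}\ \operatorname{median}_i\,v_{i,s_i}.$$
This functional has LVs: given $l\le u$, choose $s$ attaining $\rho(u)$ and apply (1) to that median.

Let $\zeta\in\mathbb R^k$ and $\zeta'\in\mathbb R^m$ be standard Gaussian vectors. Set $f_{i,\pm}=\pm\langle a_i,\zeta\rangle$ and $g_{i,\pm}=\pm\zeta'_i$, so that $\|\Sigma_f-\Sigma_g\|_\infty\le\varepsilon_0$.

Almost surely, $\rho(f)=\operatorname{median}_i|\langle a_i,\zeta\rangle|$. Markov's inequality, applied to the fraction of entries at most $t$, gives $\mathbb P(\rho(f)\le t)\le2t$. Hence $\mathbb E\rho(f)\ge\frac14$.

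For each fixed $s$, Hoeffding's inequality gives $\mathbb P(\operatorname{median}_i s_i\zeta_i'>\frac1{10})\le e^{-2\theta^2m}$. A union bound and Cauchy–Schwarz then give $\mathbb E\rho(g)\le\frac1{10}+\sqrt m\,e^{-\theta^2m/2}$.

So the two expectations differ by at least $\frac1{10}$ for large $m$. Multiplying $f$ and $g$ by $\sqrt{\varepsilon/\varepsilon_0}$ proves (b). ∎

## F Bounds on the Cumulative Regret

In round $t$, write $l=l_{t-1}(x_t,\cdot)$ and $u=u_{t-1}(x_t,\cdot)$.

**Corollary 1.1.** By Theorem 1, $F_{\eta_t}$ is monotone and within $t^{-1/2}$ of $V$. On $\mathcal E$, the choice of $x_t$ therefore gives
$$V^*(f)-V(f(x_t,\cdot))\le F_{\eta_t}(u)-F_{\eta_t}(l)+2t^{-1/2},$$
and the right side is always nonnegative. By Theorem 1(b), conditionally on the history,
$$F_{\eta_t}(u)-F_{\eta_t}(l)=\int_0^1\langle\nabla F_{\eta_t}((1-\tau)l+\tau u),u-l\rangle\,d\tau=\mathbb E\big[2\beta_t^{1/2}\sigma_{t-1}(x_t,z_t)\big].$$
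Summing and applying (3) proves the regret bound. The curvature bound follows from the chain rule and Theorem 1(b, c). ∎

**Corollary 2.2.** We follow the decomposition of Russo & Van Roy (2014). Conditionally on the history, Theorem 2 gives
$$\mathbb EV^*(f)\le\mathbb EV(g_t(x_t,\cdot))+40\sqrt{\varepsilon_t(4+\log N)}.$$
By monotonicity and translation equivariance of $V$, together with (1),
$$V(g_t(x_t,\cdot))-V(f(x_t,\cdot))\le2\beta^{1/2}\sigma_{t-1}(x_t,z_t)+\max_{x,z}(g_t-u_{t-1})_++\max_{x,z}(l_{t-1}-f)_+.$$
For $X\sim\mathcal N(0,s^2)$ we have $\mathbb E(X-\beta^{1/2}s)_+\le se^{-\beta/2}/\sqrt{2\pi}$. The standard deviation of $g_t$ is at most $\min\{\sqrt2,\ \sigma_{t-1}+\sqrt{\varepsilon_t}\}$ at every input. So the two maxima have total expectation at most
$$\sqrt{\beta\varepsilon_t}+\frac{(1+\sqrt2)Ne^{-\beta/2}}{\sqrt{2\pi}}\le\sqrt{\beta\varepsilon_t}+\frac1T.$$
Summing and applying (3) completes the proof. ∎

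## G Proof of Theorem 5

Lemma 5 controls only two derivatives. We therefore use a martingale embedding, in the manner of Eldan et al. (2020), built here from Wright–Fisher diffusions.

We may assume that each $g_i$ takes finitely many values $a_{i,k}$. Indeed, conditional expectations on increasing finite partitions converge to $g_i$ in $L^4$, stay centered and independent, and do not increase $B$. The bound passes to the limit because $V^*$ is Lipschitz.

Independently for each $i$, let $w^i(t)$ be the Wright–Fisher diffusion started at the law of $g_i$. This is a continuous martingale in the probability simplex with
$$d\langle w_k,w_{k'}\rangle=(w_k\mathbb 1\{k=k'\}-w_kw_{k'})\,dt$$
(Ethier & Kurtz, 1986, Chapter 10). By Itô's formula,
$$\mathbb E[w^i_k(t)w^i_{k'}(t)]=e^{-t}w^i_k(0)w^i_{k'}(0)\qquad(k\ne k'). \tag{8}$$
So $w^i(t)$ converges to a vertex, which is vertex $k$ with probability $w_k^i(0)$. Consequently, the martingale
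$$X(t)=\mu+m^{-1/2}\textstyle\sum_{i,k}w^i_k(t)\,a_{i,k}$$
starts at $\mu$ and converges to a copy of $g$. Its quadratic variation has derivative $\Gamma(t)=\frac1m\sum_i\Gamma_i(t)$, where
$$\Gamma_i(t)=\tfrac12\textstyle\sum_{k\ne k'}w^i_k(t)w^i_{k'}(t)\,(a_{i,k}-a_{i,k'})(a_{i,k}-a_{i,k'})^\top.$$

By (8), $\mathbb E\Gamma(t)=e^{-t}\Sigma_f$. Let $g_i'$ be an independent copy of $g_i$. Jensen's inequality and (8) give
$$\mathbb E\|\Gamma_i(t)\|_\infty^2\le\tfrac14e^{-t}\,\mathbb E\|g_i-g_i'\|_\infty^4\le4e^{-t}\,\mathbb E\|g_i\|_\infty^4.$$
Symmetrization and the sub-Gaussian maximal inequality over the $N^2$ entries then yield
$$\mathbb E\|\Gamma(t)-e^{-t}\Sigma_f\|_\infty\le\frac2m\sqrt{2\log(2N^2)\textstyle\sum_i\mathbb E\|\Gamma_i(t)\|_\infty^2}\le8B^2e^{-t/2}\sqrt{\frac{\log(2N)}m}.$$

Take $\Theta$ from Lemma 5 and set $\Theta_t(y)=\mathbb E\,\Theta(y+e^{-t/2}(f-\mu))$. Then $\partial_t\Theta_t=-\frac12e^{-t}\langle\Sigma_f,\nabla^2\Theta_t\rangle$ and $\|\nabla^2\Theta_t\|_1\le400/\eta$. Itô's formula for $\Theta_t(X(t))$ gives
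$$|\mathbb E\Theta(g)-\mathbb E\Theta(f)|=\Big|\frac12\int_0^\infty\mathbb E\big\langle\nabla^2\Theta_t(X(t)),\Gamma(t)-e^{-t}\Sigma_f\big\rangle\,dt\Big|\le\frac{200\,\varepsilon}\eta,$$
where $\varepsilon=16B^2\sqrt{\log(2N)/m}$. Optimizing over $\eta$ as in Appendix C, we obtain
$$W_1\big(V^*(f),V^*(g)\big)\le40\sqrt{\varepsilon(4+\log N)}\le160\,B\,\big((4+\log N)^3/m\big)^{1/4}.\qquad∎$$
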